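# Diminishing Returns in Statistical Games

Claude

*Autonomous unpublished manuscript*

### Which gamblers value each new observation less?

## 1 Brief introduction

> *Enough is as good as a feast.*
> English proverb

In Konczer's statistical games [1], an adversary selects one of two scenarios, and a gambler inspects $N$ bits before dividing her capital between them. Her relative risk aversion $\gamma$ connects pure guessing ($\gamma\to0$) with Kelly betting ($\gamma=1$). This work compares games with different sample sizes and asks: **is each further bit worth less than the one before it?**

For the logarithmic gambler the answer is known to be yes, because mutual information is submodular in conditionally independent observations [2, 3, 4]. For general decision problems it is known to be no [5]. We determine exactly which gamblers share the property of the logarithm.

In the Binomial games of [1], returns always diminish when $\gamma\ge1$. For every $\gamma<1$, a bit can be worth arbitrarily many times as much as its predecessor. The differences of the value alternate in sign at every order, in every such game, only when $\gamma=2$ (Theorem 2.1).

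We then allow arbitrary smooth utility functions, scenario sets, odds and signals. Returns always diminish if and only if the risk tolerance $R=-u'/u''$ satisfies

$$RR''\le R'(1-R')$$

(Theorem 3.1). Requiring alternation at all orders, for every fixed prior, leaves only a discrete family. The utility must be isoelastic, and **its relative risk aversion must be one of the integers $2,3,4,\dots$** (Theorem 3.2).

Earlier work is discussed in Section 4. The proofs are in the appendices.

## 2 Binomial games

### 2.1 Description of the game

**Definition 2.1 (Binomial Statistical game).** Fix $0<x_A<x_B<1$ and $\gamma\ge0$. Player 2 selects scenario A or B. Player 1 sees $N$ independent bits with mean $x_A$ or $x_B$ accordingly, and splits her capital between the scenarios. If she has put the fraction $c$ on the correct one, she receives

$$u_\gamma(c)=\frac{c^{1-\gamma}-1}{1-\gamma}\quad(\gamma\neq1),\qquad u_1(c)=\log c .$$

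The game is zero-sum, and its value is denoted by $U_N$.

These are the limits of the games in [1] as the hidden sequence becomes infinitely long. For $\gamma=0$, the number $1+U_N$ is the winning rate of the Binomial Fisher game.

**Definition 2.2 (Diminishing returns).** The *worth* of the $N$-th observation is $\delta_N=U_N-U_{N-1}\ge0$. Returns are *diminishing* if $\delta_1\ge\delta_2\ge\cdots$. They are *completely diminishing* if

$$(-1)^{r-1}\Delta^rU_N\ge0\qquad\text{for all } r\ge1,\ N\ge0,$$

where $\Delta$ is the forward difference in $N$. Ordinary diminishing returns is the case $r=2$.

### 2.2 Simplest nontrivial example

Let $x_A=0.1$ and $x_B=0.9$. By symmetry the equilibrium prior is $1/2$, and direct evaluation gives the following values.

| $\gamma$ | $\delta_1$ | $\delta_2$ | $\delta_3$ |
|---|---|---|---|
| $0$ | 0.400 | 0.000 | 0.072 |
| $1/2$ | 0.397 | 0.064 | 0.072 |
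| $1$ | 0.368 | 0.146 | 0.083 |
| $2$ | 0.400 | 0.240 | 0.144 |

A guesser gains nothing from the second bit, which either confirms the first or produces a tie. The gambler with $\gamma=1/2$ responds to every observation, yet she too values the third bit above the second.

### 2.3 Main theorem on Binomial games

**Theorem 2.1 (Two critical values of risk aversion).**

- **(a)** If $\gamma\ge1$, every Binomial Statistical game has diminishing returns. Moreover, the logarithm of the certainty equivalent, $\log u_\gamma^{-1}(U_N)$, is concave in $N$.
- **(b)** If $0\le\gamma<1$, then for every $C$ there are $x_A,x_B,N$ with $\delta_{N+1}>C\delta_N$.
- **(c)** Returns are completely diminishing for all $x_A,x_B$ if and only if $\gamma=2$.

For the proof, see Appendix D.

**Remark.** The Binomial limit is needed. In the smallest nontrivial Bayesian game of [1], with $K_A=0$, $K_B=1$, $M=2$, the doubling factors for $N=0,1,2$ are $0$, about $0.306$, and $1$. Sampling without replacement can therefore give increasing returns even at $\gamma=1$.

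## 3 General utility functions

### 3.1 Description of the general game

**Utility functions:** From now on a utility function is a smooth $u:(0,\infty)\to\mathbb R$ with $u'>0>u''$, $u'(0+)=\infty$ and $u'(\infty)=0$. Its *risk tolerance* is $R=-u'/u''$.

**Races:** A *race* consists of scenarios $1,\dots,m$, a capital $w>0$, and prices $o_i>0$. A payout of one unit in scenario $i$ costs $o_i$. For $p\in[0,\infty)^m$ put

$$V(p)=\sup\Big\{\sum_i p_iu(c_i)\ :\ c_i>0,\ \sum_i o_ic_i\le w\Big\}.$$

The function $V$ is finite, convex and homogeneous of degree one. It is lower semicontinuous as a supremum of linear functions. Its domain is polyhedral, so it is also continuous [6, Theorem 10.2].

**Signals:** A *signal* is a stochastic matrix $W(d\mid i)$ with finitely many outcomes $d$. Different signals are always independent given the scenario. Write $W_d=W(d\mid\cdot)$, let $\circ$ denote the coordinatewise product, and define

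$$T_WF(p)=\sum_d F(p\circ W_d).$$

These operators commute, preserve inequalities and fix linear functions. A gambler with prior $p$ who sees $W_1,\dots,W_n$ before betting has expected utility $T_{W_1}\cdots T_{W_n}V(p)$.

**Definition 3.1 (General betting game).** Player 2 selects a scenario of a race. Player 1 sees one signal $W_0$, called the *tip*, and $N$ copies of a signal $W$. She then bets. The value of this zero-sum game is

$$U_N=\min_{p}\ T_{W_0}T_W^NV(p),\tag{1}$$

where $p$ runs over probability vectors.

By the minimax theorem, (1) is also the supremum of what Player 1 can guarantee, since her payoff is concave in her bets and Player 2 has finitely many actions. For $\gamma>0$, Definition 2.1 is the case $m=2$, $o_1=o_2=w=1$, with an uninformative tip.

**Symmetric games:** A game is *symmetric* if all prices are equal and there is a transitive group of permutations of the scenarios whose elements change $W_0$ and $W$ only by relabelling outcomes. The function minimized in (1) is then convex and invariant, so the uniform prior is optimal for every $N$.

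### 3.2 Main theorem on diminishing returns

**Theorem 3.1 (Risk tolerance criterion).** For a utility function $u$, the following are equivalent.

1. $RR''\le R'(1-R')$ on $(0,\infty)$.
2. For every race, prior $p$ and signals $W_1,\dots,W_n$, the set function $S\mapsto\big(\prod_{j\in S}T_{W_j}\big)V(p)$ is submodular.
3. Every general betting game has diminishing returns.
4. Every symmetric game has diminishing returns.

For the proof, see Appendices A and B.

### 3.3 Main theorem on completely diminishing returns

**Theorem 3.2 (Integer risk aversion).** For a utility function $u$, the following are equivalent.

1. Up to a positive affine transformation, $u=u_\gamma$ with $\gamma\in\{2,3,4,\dots\}$.
2. $(1-T_{W_1})\cdots(1-T_{W_r})V\le0$ for every race, every $r\ge1$ and all signals $W_1,\dots,W_r$.
3. Every symmetric game has completely diminishing returns.

For the proof, see Appendix C.

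### 3.4 Examples

**Isoelastic utilities:** Here $R(c)=c/\gamma$, so the criterion says $\gamma\ge1$. In this range the generalized conditional entropy $H^{\mathrm{EU}}_\gamma$ of [1] is supermodular in the set of observed signals, for any number of scenarios. For a fixed prior, choosing $k$ signals greedily therefore achieves at least $1-1/e$ of the best possible utility gain, by [7].

**Risk aversion alone does not decide:** The utility $u(c)=\log c-1/c$ has relative risk aversion between $1$ and $2$ everywhere. Its risk tolerance is $R=c(c+1)/(c+2)$, and the criterion reduces to $c^2-2c-2\le0$. This fails for large $c$, so this gambler has increasing returns in some game.

**Instrumental utilities:** Let $J$ be the inverse function of $1/u'$. Appendix A shows that the criterion is equivalent to concavity of $yJ'(y)$. The instrumentalisation operator of [1] prefixes one round of betting with probabilities $P$ and $1-P$. By the first-order conditions, it replaces $J(y)$ with $J(Py)+J((1-P)y)$. It therefore preserves the criterion.

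## 4 Interpretation of the results

**Paying for data:** Suppose each bit in a Binomial game costs a fixed fraction of the capital. For $\gamma\ge1$, Theorem 2.1(a) shows that the best sample size is found by increasing $N$ until the next bit no longer pays for itself. The Kelly gambler is the boldest isoelastic gambler with diminishing returns in every game.

**The role of the adversary:** Against a fixed prior, every integer $\gamma\ge2$ gives completely diminishing returns. Player 2, however, may choose a different prior for each $N$. This freedom preserves concavity, but by Theorem 2.1(c) it destroys complete alternation for every integer except $2$.

### 4.1 History of the question

Nonconcavity of the value of information goes back to Radner and Stiglitz [5]; see also [8]. Moscarini and Smith [9] treat large samples. Signals as substitutes are studied in [3, 10, 11], and condition 2 of Theorem 3.1 is "weak substitutes" in the terminology of Chen and Waggoner [3].

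The closest results concern logarithmic utility. Krause and Guestrin [2] prove submodularity, and Gorle and Weissman [4] study the curvature and higher derivatives of mutual information for a Poisson number of observations. The isoelastic entropy is due to Arimoto [12], and its connection with betting is developed in [13]. We know of no earlier classification of utility functions by either property in Definition 2.2.

Three familiar ideas are used below. The link between substitutability and concavity in the prior is an application of Jensen's inequality, known from work on information costs [14]. The eigenvalues in Appendix C are Hellinger transforms [15]. Concavity of $J$, which our criterion implies, is the condition that prudence be at most twice absolute risk aversion. That threshold appears in a different learning problem in [16].

## 5 Future work and extension

The theorems settle the second order and the conjunction of all orders. We have not classified the utility functions for a fixed order $r\ge3$.

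For general $u$, the necessity proofs use a tip and many scenarios. The class of non-isoelastic utilities with diminishing returns in the two-scenario Binomial games alone may be larger than the class in Theorem 3.1.

## Appendix A. Proof of sufficiency of the criterion

We prove $1\Rightarrow2\Rightarrow3\Rightarrow4$ in Theorem 3.1.

**Notation:** The inverse $J$ of $1/u'$ is a smooth increasing bijection of $(0,\infty)$. Put

$$\tau(y)=yJ'(y)=R(J(y)).$$

Under $c=J(y)$ we have $y\,\partial_y=R\,\partial_c$, and hence

$$y^2\tau''(y)=R\,\big(RR''+R'^2-R'\big).\tag{2}$$

Condition 1 therefore says that $\tau$ is concave.

For $a\in\mathbb R^m$ and a smooth $F$ on $(0,\infty)^m$, define

$$L_aF(p)=\frac{d^2}{dt^2}F(p+t\,a\circ p)\Big|_{t=0}.$$

Then $F$ is concave if and only if $L_aF\le0$ for every $a$. The operator $L_a$ preserves homogeneity, and it commutes with $T_W$ whenever $W$ has positive entries.

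**Curvature of the value:** For $p>0$, the optimal payouts are $c_i=J(y_i)$ with $y_i=p_i/(\lambda o_i)$. The multiplier $\lambda(p)>0$ is the smooth function determined by

$$\sum_i o_i\,J\Big(\frac{p_i}{\lambda o_i}\Big)=w.\tag{3}$$

**Lemma A.1.** For any utility function, with $h_i(p)=\lambda o_i\,\tau(y_i)$,

$$L_aV(p)=\min_{b\in\mathbb R}\ \sum_i h_i(p)\,(a_i-b)^2 .\tag{4}$$

*Proof.* Differentiate along $p+t\,a\circ p$ at $t=0$, and let $b=\dot\lambda/\lambda$. Then $\dot c_i=\tau(y_i)(a_i-b)$, so (3) gives

$$\sum_i h_i(a_i-b)=0.\tag{5}$$

By the envelope theorem, $\dot V=\sum_i a_ip_iu(c_i)$ along the line. Since $p_iu'(c_i)=\lambda o_i$, we obtain

$$\ddot V=\sum_i h_i\,a_i(a_i-b)=\sum_i h_i(a_i-b)^2 .$$

By (5), this $b$ is the minimizer in (4). ∎

**Lemma A.2.** If $\tau$ is concave, then $L_aV$ is concave for every $a$.

*Proof.* Since $\tau$ is positive and concave on $(0,\infty)$, the ratio $\tau(y)/y=J'(y)$ is nonincreasing. Thus $J$ is concave. By (3),

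$$\{p:\lambda(p)\ge1\}=\Big\{p:\sum_i o_iJ(p_i/o_i)\ge w\Big\},$$

which is a convex set. As $\lambda$ is positive and homogeneous of degree one, it follows that $\lambda$ is concave.

The function $(x,s)\mapsto s\,\tau(x/s)$ is jointly concave, being the perspective of $\tau$. It is nondecreasing in $s$, because $\tau(y)/y$ is nonincreasing. Substituting $x=p_i$ and $s=o_i\lambda(p)$ shows that each $h_i$ is concave. By (4), $L_aV$ is a minimum of concave functions. ∎

**Submodularity:** By continuity of $V$, we may assume that the prior and all signals have positive entries. A concave function $F$ that is homogeneous of degree one is superadditive. Since $\sum_d p\circ W_d=p$, such a function satisfies

$$T_WF\le F.\tag{6}$$

Lemma A.2 and (6) give, for every $a$,

$$L_a(T_{W_2}-1)V=(T_{W_2}-1)L_aV\le0 .$$

Hence $(T_{W_2}-1)V$ is concave. A second application of (6) yields

$$(T_{W_1}-1)(T_{W_2}-1)V\le0 .$$

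Applying the operators of any further signals preserves this inequality, which proves condition 2.

**Passing to the game:** Condition 2 makes $N\mapsto T_{W_0}T_W^NV(p)$ concave for each $p$. The minimum (1) is then concave as well. This proves condition 3, and condition 4 is a special case. ∎

## Appendix B. Proof of necessity of the criterion

### B.1 Reduction to two scenarios

On two scenarios, let $T_\varepsilon$ be the operator of the signal that names the true scenario with probability $(1+\varepsilon)/2$.

**Lemma B.1.** Let $V$ belong to a two-scenario race with positive integer prices $o_1,o_2$ and any capital $w$. For all $P,\varepsilon\in(0,1)$, there is a symmetric game whose values are $U_N=T_\varepsilon^NV(P,1-P)$.

*Proof.* Let $n=\max(o_1,o_2)$. Take $2n$ scenarios, divided into two sides of size $n$, with prices $1/(2n)$ and capital $w/(2n)$. The signal $W$ names the true side with probability $(1+\varepsilon)/2$.

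The outcomes of the tip are the ordered pairs $S=(S_1,S_2)$ of sets lying in opposite sides, with $|S_1|=o_1$ and $|S_2|=o_2$. Let $\Omega$ be the number of such pairs. Let $q_S$ be the probability vector that spreads mass $P$ uniformly over $S_1$ and mass $1-P$ uniformly over $S_2$. Set

$$W_0(S\mid i)=2n\,q_S(i)/\Omega .$$

The sum over $S$ is independent of $i$, and the sum over $S$ and $i$ is $2n$. Thus $W_0$ is a signal. Permutations within the sides, together with the exchange of sides, show that the game is symmetric.

The value is therefore attained at the uniform prior, for which the posterior after the tip is $q_S$. All later posteriors are constant on $S_1$, constant on $S_2$, and zero elsewhere. By concavity of $u$, Player 1 may use one payout $c_1$ on $S_1$ and one payout $c_2$ on $S_2$, letting the others tend to zero. Her constraint becomes $o_1c_1+o_2c_2\le w$, which is the given race. ∎

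### B.2 Weak signals

**Notation:** Write $D=\partial_t-\partial_t^2$, and take $a=(1,-1)$. If $F$ is homogeneous of degree one and $f(t)=F(e^t,1)$, direct differentiation gives $L_aF(e^t,1)=-4Df(t)$. By (4),

$$L_aV(e^t,1)=4g(t),\qquad g(t)=\frac{h_1h_2}{h_1+h_2}\Big|_{p=(e^t,1)}>0 .$$

Homogeneity also gives

$$T_\varepsilon F(p)=\tfrac12\big[F(p+\varepsilon\,a\circ p)+F(p-\varepsilon\,a\circ p)\big].$$

Taylor's formula, which holds locally uniformly with all derivatives, can now be applied $r$ times:

$$\lim_{\varepsilon\to0}\,(2\varepsilon^2)^{-r}(1-T_\varepsilon)^rV(e^t,1)=-D^{r-1}g(t).$$

Together with Lemma B.1, this proves the following.

**Lemma B.2.** If $(-1)^{r-1}\Delta^rU_0\ge0$ in every symmetric game, then $D^{r-1}g\ge0$ on $\mathbb R$ for every two-scenario race with integer prices. ∎

### B.3 Dependence on the odds

Put

$$\sigma(z)=\tau(e^z),\qquad \kappa=\sigma'/\sigma,\qquad \rho(z)=e^{-z}\sigma(z).$$

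At $p=(e^t,1)$ introduce the variables

$$z_i=\log y_i,\qquad \theta=\frac{h_1}{h_1+h_2}=\frac{o_1\sigma(z_1)}{o_1\sigma(z_1)+o_2\sigma(z_2)},$$

and abbreviate $\kappa_i=\kappa(z_i)$.

**Lemma B.3.** The derivative $g^{(k)}(t)$ is a polynomial in $\theta$, of degree at most $2k+1$ and without constant term. Its coefficients depend only on $u,z_1,z_2$. The two extreme coefficients are

$$[\theta]\,g^{(k)}=\rho(z_2)\frac{\sigma^{(k)}(z_1)}{\sigma(z_1)},\qquad [\theta^{2k+1}]\,g^{(k)}=(2k-1)!!\,(\kappa_1-\kappa_2)^k\rho(z_2).$$

For any fixed $z_1,z_2\in\mathbb R$, the values of $\theta$ arising from races with integer prices are dense in $[0,1]$.

*Proof.* Since $\lambda o_2=e^{-z_2}$, we have $g=\rho(z_2)\theta$. Equation (5) with direction $(1,0)$ gives $\partial_t\log\lambda=\theta$. Therefore

$$\dot z_1=1-\theta,\qquad \dot z_2=-\theta,\qquad \dot\theta=\theta(1-\theta)\big(\kappa_1(1-\theta)+\kappa_2\theta\big).$$

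For any smooth $E(z_1,z_2)$ it follows that

$$\frac{d}{dt}(E\theta^j)=(\partial_{z_1}E+j\kappa_1E)\,\theta^j+\widetilde E\,\theta^{j+1}+j(\kappa_1-\kappa_2)E\,\theta^{j+2},$$

where $\widetilde E$ again depends only on $z_1,z_2$. Both coefficient formulas follow by induction on $k$.

Given $z_1,z_2$ and any positive integers $o_1,o_2$, choose

$$w=o_1J(e^{z_1})+o_2J(e^{z_2}),\qquad e^t=\frac{o_1e^{z_1}}{o_2e^{z_2}}.$$

These choices realize $z_1,z_2$. The ratio $o_1/o_2$ is an arbitrary positive rational, which gives density. ∎

**Completion of Theorem 3.1:** Assume condition 4. Lemma B.2 gives $g'-g''\ge0$. Fix $z_1,z_2$, divide by $\theta$, and let $\theta\to0$. Lemma B.3 yields $\sigma'(z_1)\ge\sigma''(z_1)$. Since $y^2\tau''(y)=(\sigma''-\sigma')(\log y)$, the function $\tau$ is concave. By (2), condition 1 holds. ∎

## Appendix C. Proof of integer risk aversion

This appendix proves Theorem 3.2.

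### C.1 Sufficiency

For $u=u_\gamma$ we have $J(y)=y^{1/\gamma}$. Solving (3) gives, for $\gamma\ne1$,

$$V(p)=\frac{\sum_ip_i-w^{1-\gamma}Z(p)^\gamma}{\gamma-1},\qquad Z(p)=\sum_i o_i^{1-1/\gamma}p_i^{1/\gamma}.\tag{7}$$

If $\gamma\ge2$ is an integer, then $Z^\gamma$ is a positive combination of monomials $\prod_ip_i^{s_i}$ with $s_i\ge0$ and $\sum_is_i=1$. Each monomial is an eigenfunction of every $T_W$. Its eigenvalue is $\sum_d\prod_iW(d\mid i)^{s_i}$, which lies in $[0,1]$ by the weighted AM–GM inequality. The linear part of (7) is annihilated by $1-T_W$, so $1\Rightarrow2$.

In a symmetric game the same prior is optimal for all $N$, so $2\Rightarrow3$.

### C.2 Necessity

Assume condition 3. By Lemma B.2, $D^jg\ge0$ for all $j\ge0$, in every two-scenario race with integer prices.

**Lemma C.1.** If a smooth $g$ satisfies $D^jg\ge0$ on $\mathbb R$ for all $j\ge0$, then $|g^{(k)}|\le2^kg$ for all $k$. In particular, $g$ extends to an entire function.

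*Proof.* Put $f_j=D^jg$ and $\phi_j(x)=f_j(\log x)$. Then $\phi_{j+1}=-x^2\phi_j''$. Every $\phi_j$ is therefore nonnegative and concave on $(0,\infty)$. Consequently it is nondecreasing and satisfies $x\phi_j'\le\phi_j$. Moreover,

$$\phi_j'(x)\ge\int_x^\infty\frac{\phi_{j+1}(s)}{s^2}\,ds\ge\frac{\phi_{j+1}(x)}{x}.$$

Hence $0\le f_{j+1}\le f_j'\le f_j\le g$ for all $j$.

Using $f_j''=f_j'-f_{j+1}$, induction on $k$ gives $|f_j^{(k)}|\le2^kg$ simultaneously for all $j$. Since $g$ is bounded on compact intervals, its Taylor series has infinite radius of convergence and represents $g$. ∎

**The utility is isoelastic:** We use Chebyshev's extremal inequality. If a real polynomial of degree at most $n$ is bounded in absolute value by $B$ on $[0,1]$, then its $n$-th coefficient has absolute value at most $2^{2n-1}B$.

Fix $z_1,z_2$. By Lemma C.1, the polynomial $g^{(k)}$ of Lemma B.3 is bounded in absolute value by $2^k\rho(z_2)$ on a dense subset of $[0,1]$, hence on all of it. Its top coefficient must therefore satisfy

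$$(2k-1)!!\;|\kappa(z_1)-\kappa(z_2)|^k\le2^{5k+1}\qquad\text{for every }k.$$

The double factorial grows faster than any exponential, so $\kappa(z_1)=\kappa(z_2)$.

Thus $\kappa$ is constant, and $J'(y)$ is proportional to $y^{\kappa-1}$. The condition $J(0+)=0$ forces $\kappa>0$ and $J(y)\propto y^\kappa$. Up to a positive affine transformation, $u=u_\gamma$ with $\gamma=1/\kappa$.

**The exponent is an integer:** Take $u=u_\gamma$ and $o_1=o_2=w=1$. Then

$$g(t)=\frac1\gamma\,e^{t/\gamma}\big(1+e^{t/\gamma}\big)^{\gamma-2}.$$

By Lemma C.1, this function is entire. The identity

$$\frac{g'}{g}=\frac1\gamma+\frac{\gamma-2}{\gamma}\,\frac{e^{t/\gamma}}{1+e^{t/\gamma}}$$

therefore holds between meromorphic functions on $\mathbb C$. The right side has residue $\gamma-2$ at $t=i\pi\gamma$. A residue of the logarithmic derivative of an entire function is a nonnegative integer. Hence $\gamma\in\{2,3,\dots\}$. ∎

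## Appendix D. Proof of the theorem on Binomial games

### D.1 Part (a)

Diminishing returns follows from Theorem 3.1. For $\gamma=1$, the second assertion coincides with the first.

Let $\gamma>1$ and use (7) with $o_i=w=1$. Put $q_i=p_i^{1/\gamma}/Z$ and $f_i=W(\cdot\mid i)^{1/\gamma}$. Then

$$T_WZ^\gamma=Z^\gamma\Big\|\sum_iq_if_i\Big\|_\gamma^\gamma,\qquad T_W^2Z^\gamma=Z^\gamma\Big\|\sum_iq_i\,f_i\otimes f_i\Big\|_\gamma^\gamma .$$

Choose a unit vector $\psi$ in the dual norm that attains the first norm. Testing against $\psi\otimes\psi$ and applying Jensen's inequality gives

$$\Big\|\sum_iq_i\,f_i\otimes f_i\Big\|_\gamma\ge\sum_iq_i\langle f_i,\psi\rangle^2\ge\Big\|\sum_iq_if_i\Big\|_\gamma^2 .$$

Thus $(T_WZ^\gamma)^2\le Z^\gamma\cdot T_W^2Z^\gamma$ pointwise. Taking square roots, applying $T_W^N$ and using Cauchy–Schwarz shows that $N\mapsto T_W^NZ^\gamma(p)$ is log-convex. Therefore

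$$\log u_\gamma^{-1}(U_N)=-\frac1{\gamma-1}\max_p\,\log T_W^NZ^\gamma(p)$$

is concave in $N$. ∎

### D.2 Part (b)

**Notation:** Let $\ell(c)=1-c^{1-\gamma}\in[0,1]$. Then $\Lambda_n=-(1-\gamma)U_n$ is the smallest worst-case expected loss $\ell$ attainable with $n$ bits. Fix $N\ge2$ and put

$$x_B=1-\eta,\qquad \epsilon=\eta^{N-1},\qquad x_A=\frac{\epsilon}{N-1},$$

where $\eta\to0$. Let $k$ be the number of ones in the sample.

**With $N-1$ bits:** Bet everything on A if $k=0$, and on B otherwise. Both error probabilities are at most $\epsilon$, so $\Lambda_{N-1}\le\epsilon$.

**With $N+1$ bits:** Bet everything on A if $k\le1$, and on B otherwise. The error probabilities are $O(\epsilon^2)$ and $O(\eta^N)$, so $\Lambda_{N+1}=o(\epsilon)$.

**With $N$ bits:** For small $\eta$, the event $k=1$ has probability at least $\epsilon$ under A and at least $(N-1)\epsilon$ under B. By convexity of $\ell$, Player 1 may use a single splitting ratio $c$ for A on this event. Since $\ell(1-c)\ge(1-\gamma)c$,

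$$\Lambda_N\ge\epsilon\min_{c\in[0,1]}\max\big\{1-c^{1-\gamma},\ (N-1)(1-\gamma)c\big\}\ge\epsilon(1-\alpha_N),$$

where $\alpha_N=\big((N-1)(1-\gamma)\big)^{-(1-\gamma)}$. For the last inequality, either the second entry of the maximum is at least $1$, or $c^{1-\gamma}\le\alpha_N$.

**Summary:** We have shown that

$$(1-\gamma)\delta_N\le\alpha_N\,\epsilon,\qquad(1-\gamma)\delta_{N+1}\ge\big(1-\alpha_N-o(1)\big)\epsilon .$$

Since $\alpha_N\to0$, it suffices to choose $N$ large and then $\eta$ small. ∎

### D.3 Part (c)

For $\gamma=2$, equation (7) gives $V=-2\sqrt{p_1p_2}$. Hence

$$U_N=-\Big(\sqrt{x_Ax_B}+\sqrt{(1-x_A)(1-x_B)}\Big)^N,$$

and returns are completely diminishing.

Conversely, suppose returns are completely diminishing for all $x_A,x_B$. By part (b), $\gamma\ge1$. By (1) and continuity of $V$, the inequalities persist at $x_A=0$.

**A one-sided game:** Now write $\ell=-u_\gamma$, a decreasing bijection from $(0,1)$ to $(0,\infty)$. The function

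$$s(c)=\log\frac{\ell(1-c)}{\ell(c)}$$

is a real-analytic diffeomorphism from $(0,1)$ onto $\mathbb R$. Define a real-analytic function $\Lambda$ on $\mathbb R$ by $\Lambda(s(c))=\ell(c)$. At $s=s(c)$ it satisfies

$$\Lambda(s)=\ell(c),\qquad \Lambda(-s)=e^s\Lambda(s)=\ell(1-c).\tag{8}$$

Take $x_A=0$ and $x_B=1-e^{-h}$ with $h>0$. Any observed one reveals scenario B, so

$$-U_N=\min_c\max\big\{\ell(c),\ e^{-Nh}\ell(1-c)\big\}=\Lambda(Nh).$$

Taking $h=s/N$ and letting $N\to\infty$ in the assumed inequalities gives $(-1)^r\Lambda^{(r)}(s)\ge0$ for all $s>0$ and $r\ge0$.

**Analytic continuation:** We use two classical results [17, Chapters IV and II].

- *Bernstein's theorem:* a function on $(0,\infty)$ whose derivatives have these signs is the Laplace transform of a positive measure $\nu$ on $[0,\infty)$.
- *Landau's theorem:* if the Laplace transform of a positive measure has a finite abscissa of convergence, then that real point is a singularity of the transform.

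Since $\Lambda$ is analytic at every real point, the abscissa is $-\infty$. Thus $\Lambda(s)=\int e^{-s\mu}\,\nu(d\mu)$ for all real $s$, and $\Lambda$ is entire.

**Excluding $\gamma<2$:** Cauchy–Schwarz and (8) give

$$\ell(c)\,\ell(1-c)=\Lambda(s)\Lambda(-s)\ge\Lambda(0)^2>0 .$$

As $c\to0$, the left side is asymptotic to $c^{2-\gamma}/(\gamma-1)$, or to $c\log(1/c)$ if $\gamma=1$. Hence $\gamma\ge2$.

**Excluding $\gamma>2$:** Suppose $n=\gamma-1>1$, where $n$ need not be an integer. With principal branches, $\ell(c)=(c^{-n}-1)/n$ and $\ell(1-c)$ are holomorphic in the strip $0<\Re c<1$.

On the line $c=\frac12+i\xi$ these two functions are complex conjugates. Their ratio is meromorphic and has modulus one there, so it has neither zeros nor poles on the line. Consequently $s(c)$ continues analytically along the line, starting from $s(1/2)=0$.

Consider the entire functions

$$\Phi(s)=1+n\Lambda(s),\qquad\Psi(s)=1+ne^s\Lambda(s).$$

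By (8) and the identity theorem, along the line we have

$$\Phi(s(c))=c^{-n},\qquad\Psi(s(c))=(1-c)^{-n}.\tag{9}$$

As $\xi\to+\infty$, we have $e^{s(c)}\to1$. By continuity, $s(c)$ converges to a point $s_*\in2\pi i\mathbb Z$. Both $\Phi$ and $\Psi$ vanish there. In particular $n\Lambda(s_*)=-1$, which gives

$$\Psi'(s_*)=\Phi'(s_*)-1 .$$

By (9), $|\Phi|=|\Psi|\ne0$ along the path, so $|\Phi'(s_*)|=|\Psi'(s_*)|$. The two derivatives differ by one, so neither is zero.

It follows that $\Psi/\Phi$ is holomorphic near $s_*$, and that $|s(c)-s_*|=O(|c|^{-n})$. Hence, along the path,

$$\Psi/\Phi=\text{const}+O(\xi^{-n}).$$

On the other hand, (9) gives directly

$$\Psi/\Phi=e^{2in\arg c}=e^{i\pi n}\Big(1-\frac{in}{\xi}+O(\xi^{-2})\Big).$$

These expansions are incompatible when $n>1$. Therefore $\gamma=2$. ∎

## References

[1] J. Konczer, *Statistical Games*, arXiv:2402.15892 (2024).

[2] A. Krause and C. Guestrin, Near-optimal nonmyopic value of information in graphical models, *Proc. UAI* (2005).

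[3] Y. Chen and B. Waggoner, Informational substitutes, *Proc. FOCS* (2016); arXiv:1703.08636.

[4] A. Gorle and T. Weissman, *Information, Estimation, and Prediction for Discrete Memoryless Channels via Poissonization*, arXiv:2610.27737 (2026).

[5] R. Radner and J. Stiglitz, A nonconcavity in the value of information, in *Bayesian Models in Economic Theory*, Elsevier (1984), 33–52.

[6] R. T. Rockafellar, *Convex Analysis*, Princeton University Press (1970).

[7] G. Nemhauser, L. Wolsey and M. Fisher, An analysis of approximations for maximizing submodular set functions I, *Math. Programming* 14 (1978).

[8] H. Chade and E. Schlee, Another look at the Radner–Stiglitz nonconcavity in the value of information, *J. Econ. Theory* 107 (2002).

[9] G. Moscarini and L. Smith, The law of large demand for information, *Econometrica* 70 (2002).

[10] T. Börgers, A. Hernando-Veciana and D. Krähmer, When are signals complements or substitutes?, *J. Econ. Theory* 148 (2013).

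[11] N. Shah, S. Mandal and A. Azhar, *All Substitution Is Local*, arXiv:2604.01443 (2026).

[12] S. Arimoto, Information-theoretical considerations on estimation problems, *Information and Control* 19 (1971).

[13] A. F. Ducuara and P. Skrzypczyk, *Characterisation of quantum betting tasks in terms of Arimoto mutual information*, arXiv:2106.12711 (2021).

[14] A. Bloedel and W. Zhong, *The Cost of Optimally Acquired Information*, working paper.

[15] E. Torgersen, *Comparison of Statistical Experiments*, Cambridge University Press (1991).

[16] C. Gollier, B. Jullien and N. Treich, Scientific progress and irreversibility: an economic interpretation of the "Precautionary Principle", *J. Public Econ.* 75 (2000).

[17] D. V. Widder, *The Laplace Transform*, Princeton University Press (1941).
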